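# Is Q-Learning Suboptimal on Generic MDPs? A Tight Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discounted Markov decision process (MDP) with effective horizon $H$, synchronous Q-learning needs about $H^4/\varepsilon^2$ samples per state-action pair in the worst case, whereas the minimax limit is $H^3/\varepsilon^2$. The known hard instance contains two exactly tied actions. This paper asks how much of the suboptimality survives when ties are broken at random.

We perturb the rewards by any Gaussian vector of size $\rho$ that randomizes every comparison between two actions. Over this class, the number of samples per pair that optimally tuned Q-learning needs for root-mean-square error $\varepsilon$ at each state is, up to logarithmic factors,
$$\frac{H^3}{\varepsilon^2}+\min\Big\{\frac{H^4}{\varepsilon^2},\ \frac{H^{7/2}}{\rho^{1/2}\varepsilon^{3/2}}\Big\}.$$
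The upper bound assumes no action gap and depends only logarithmically on the size of the MDP. The lower bound holds for every deterministic learning rate schedule. We obtain matching bounds for every moment of order $p\ge1$. For the subclass of independent perturbations, our bounds match when $p\ge3$ and place the mean-square horizon exponent between $10/3$ and $7/2$.

**Keywords:** Q-learning, smoothed analysis, effective horizon, over-estimation, entropy regularization

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic model-free method for computing the optimal values of an MDP. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Given a generative model, the best algorithms reach accuracy $\varepsilon$ with about $H^3/\varepsilon^2$ samples per state-action pair (Azar et al., 2013). Li, Cai, Chen, Wei and Chi (2024) proved that Q-learning attains this limit when there is one action, but needs $H^4/\varepsilon^2$ samples when there are two.

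Their lower bound uses a state with two *identical* actions. The larger of the two noisy estimates is biased upward, and the bias accumulates over the horizon. An arbitrarily small change of the rewards destroys the tie, so one may suspect that the extra factor $H$ is confined to degenerate problems. On the other hand, a large MDP has many near-ties even after a perturbation, and the maximization in Q-learning favors the states where they occur. Smoothed analysis (Spielman and Teng, 2004), in which an adversary chooses an instance that is then randomly perturbed, lets us decide between these views:

> *Does the suboptimality of Q-learning survive a random perturbation of the rewards?*
> *If so, what is its horizon exponent?*

### 1.1 Main contributions

- **An upper bound with exponent $7/2$.** On every smoothed MDP, ordinary Q-learning attains the rates in Table 1 (Theorem 1). For constant $\rho$ and $\varepsilon$, this saves a factor $\sqrt H$ over the worst case.

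- **A matching lower bound.** No learning rate schedule improves these rates (Theorem 2). The hard instance is a sequence of stopping problems with one random running cost. The perturbation moves the optimal stopping threshold, but a near-tie remains wherever the threshold lands.

- **All moments.** For the $p$-th moment of the error, the sharp exponent is $7/2$ when $1\le p\le3$ and $4-2/(p+1)$ when $p\ge3$.

- **Independent perturbations.** These already attain the upper bound when $p\ge3$, and they force exponent at least $10/3$ in mean square (Theorem 3). We do not determine the exact exponent of this subclass for $p<3$.

| Setting | Source | Samples per pair |
|---|---|---|
| minimax limit | Azar et al. (2013) | $H^3/\varepsilon^2$ |
| Q-learning, worst case | Li et al. (2024) | $H^4/\varepsilon^2$ |
| Q-learning, $\rho\le\varepsilon/H$ | this work | $H^4/\varepsilon^2$ |
| Q-learning, $\varepsilon/H\le\rho\le\varepsilon H$ | this work | $H^{7/2}/(\rho^{1/2}\varepsilon^{3/2})$ |
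| Q-learning, $\rho\ge\varepsilon H$ | this work | $H^3/\varepsilon^2$ |

*Table 1: Samples needed for root-mean-square error $\varepsilon\le1$ at each state, omitting logarithmic factors.*

### 1.2 Related works

**Worst-case guarantees.** Wainwright (2019a) proved an $H^5$ bound for synchronous Q-learning, which Li et al. (2024) sharpened to the tight $H^4$. See Chen et al. (2026) for a current account and Peng (2026) for the asynchronous case. Variance reduction attains $H^3$ by changing the algorithm (Wainwright, 2019b).

**Ties and action gaps.** On a fixed MDP, the stationary bias under a small constant learning rate $\eta$ can be of order $\sqrt\eta$ with ties, and is of order $\eta$ without them (Zhang et al., 2024; Zhang and Xie, 2026). X. Li et al. (2023) show that averaged Q-learning is optimal for large sample sizes, under a condition that holds when the optimal policy is unique. Such guarantees deteriorate with the smallest action gap, which after smoothing can still be of order $\rho$ divided by the number of states.

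**Perturbed MDPs.** G. Li et al. (2020) perturb rewards to break ties in model-based planning. Christ and Yannakakis (2023) study the smoothed running time of policy iteration. We know of no earlier smoothed analysis of the sample complexity of ordinary Q-learning.

**Entropy regularization.** Fox et al. (2016) use soft updates to reduce over-estimation. Here regularization appears only in the proof. Its error is at most linear in the temperature (Geist et al., 2019) and eventually decays at an instance-dependent exponential rate (Müller and Cayci, 2024). We prove a uniform quadratic bound on average, using the Gaussian integration-by-parts bound on a Hessian trace that is familiar from online learning (Abernethy et al., 2014).

## 2 Background and algorithms

**Discounted MDPs.** An MDP has finitely many states, a finite set of actions at each state, a transition kernel $P$, and a real reward vector $r$. Let $D$ be the number of state-action pairs. We write $Q^\star,V^\star$ for the optimal values, and $Q^\pi_w$ for the Q-function of a stationary policy $\pi$ under a reward vector $w$.

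**Synchronous Q-learning.** Start from $Q_0=0$. In iteration $t=1,\dots,T$, draw independent samples $s_t(x)\sim P(\cdot\mid x)$ for all pairs $x=(s,a)$, and set
$$Q_t(x)=(1-\eta_t)Q_{t-1}(x)+\eta_t\big(r(x)+\gamma V_{t-1}(s_t(x))\big),\qquad V_t(s)=\max_aQ_t(s,a).$$
A *schedule* is any deterministic sequence $\eta_1,\dots,\eta_T\in[0,1]$.

**Smoothed MDPs.** The perturbation is drawn once, before learning starts, and $V^\star$ always refers to the perturbed rewards.

**Definition 1.** Let $0<\rho\le1$. A *$\rho$-smoothed MDP* has a fixed kernel $P$ and rewards $r=r_0+\xi$. Here $r_0$ is fixed with entries in $[0,1]$, and $\xi$ is a centered Gaussian vector such that:

1. $\operatorname{Var}\xi(x)\le\rho^2$ for every pair $x$;
2. $\operatorname{Var}\big(Q^\pi_\xi(s,a)-Q^\pi_\xi(s,b)\big)\ge\rho^2$ for every fixed, possibly randomized, stationary policy $\pi$, every state $s$, and all actions $a\ne b$ at $s$.

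The second condition says that the perturbation randomizes every comparison between actions. Independent $N(0,\rho^2)$ entries satisfy it for every $P$. Indeed, the coefficients of $\xi(s,a)$ and $\xi(s,b)$ in the comparison are $1+\pi(a\mid s)z$ and $-1+\pi(b\mid s)z$, where $z$ is the difference in discounted later visits to $s$. One of them has absolute value at least one. The definition also allows correlated perturbations, such as a random price shared by many states.

We measure the error by
$$\mathcal E_p=\max_s\big(\mathbb E|V_T(s)-V^\star(s)|^p\big)^{1/p},$$
with the expectation over both the perturbation and the samples. The lower bound of Li et al. (2024, Theorem 3) uses this criterion with $p=2$. Section 5 explains why the maximum must stay outside the expectation.

Throughout, $H\ge10$, $T\ge H^2$ and $1\le p<\infty$. The symbols $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

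## 3 Main results: smoothed sample complexity of Q-learning

Put $q=\max\{p,3\}$ and
$$\Phi_p=\frac{H^{3/2}}{\sqrt T}+\frac{H^2}{\sqrt T}\min\Big\{1,\frac{H}{\rho\sqrt T}\Big\}^{1/q}.$$

### 3.1 An upper bound without action gaps

**Theorem 1.** *Suppose that, for some $\Lambda$, the schedule satisfies*
$$\frac{2H\log T}{T}\le\eta_t\le\frac{\Lambda H}{T}\qquad\text{for all }T/2<t\le T.\tag{1}$$
*Then every $\rho$-smoothed MDP obeys*
$$\mathcal E_p\le C_p\,\Lambda\log^3(DT)\,\Phi_p.$$

Condition (1) covers suitably tuned constant and rescaled linear learning rates with polylogarithmic $\Lambda$. The schedule needs no knowledge of $\rho$.

### 3.2 A matching lower bound

**Theorem 2.** *There is a $\rho$-smoothed MDP with at most $3H$ states and at most two actions per state on which every schedule has*
$$\mathcal E_p\ge c\,\Phi_p.$$

**Sample complexity.** Solving $\Phi_p\asymp\varepsilon$ shows that, for $\varepsilon\le1$ and up to logarithmic factors, the necessary and sufficient number of iterations is
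$$T\asymp\frac{H^3}{\varepsilon^2}+\frac{H^4}{\varepsilon^2}\min\Big\{1,\frac{\varepsilon}{\rho H}\Big\}^{2/(q+1)}.$$
Runs shorter than $H^2$ are covered by padding the schedule with zeros. For $p\le3$, this is the formula in the abstract.

**When Q-learning is minimax optimal.** The first term is necessary for every algorithm, even after smoothing (Lemma 4). Thus, in mean square, Q-learning is minimax optimal over smoothed MDPs precisely when $\rho\gtrsim\varepsilon H$, up to logarithmic factors. Breaking ties by an arbitrarily small amount is not enough.

## 4 Key analysis ideas

### 4.1 Notation

Define
$$u=\frac H{\sqrt T}\le1,\qquad \nu=Hu^2,\qquad \eta_i^{(t)}=\eta_i\prod_{j=i+1}^t(1-\eta_j),\qquad \beta_t=\prod_{j=1}^t\Big(1-\frac{\eta_j}H\Big).$$
Then $\Phi_p=\sqrt\nu+Hu\min\{1,u/\rho\}^{1/q}$.

For a temperature $\tau\in(0,1]$, let $(U_\tau,W_\tau)$ be the unique solution of the entropy-regularized Bellman equations
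$$W_\tau=r+\gamma PU_\tau,\qquad U_\tau(s)=\tau\log\sum_ae^{W_\tau(s,a)/\tau}.\tag{2}$$
The regularization error $G_\tau=U_\tau-V^\star$ satisfies $0\le G_\tau\le H\tau\log D$.

### 4.2 Proof outline for Theorem 1

The first lemma compares Q-learning with the regularized problem at every temperature. It holds for each fixed reward vector.

**Lemma 1.** *Assume (1), fix $r$, and put $R=1+\log D+\|r\|_\infty$. For every state $s$ and every $\tau\in(0,1]$, both*
$$\tau\log\mathbb E\,e^{(V_T(s)-U_\tau(s))/\tau}\qquad\text{and}\qquad\tau\log\mathbb E\,e^{(V^\star(s)-V_T(s))/\tau}$$
*are at most $50\Lambda R^2\nu/\tau$.*

The second lemma does not involve the algorithm. It shows that smoothing makes the regularization error quadratic in the temperature.

**Lemma 2.** *In every $\rho$-smoothed MDP, for every state $s$ and every $\tau\in(0,1]$,*
$$\mathbb E\,G_\tau(s)\le\frac{4H\tau^2}{\rho}\log^2\frac{eD}{\tau}.$$

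Balancing $\nu/\tau$ against $H\tau^2/\rho$ gives an error of order $(H\nu^2/\rho)^{1/3}=Hu(u/\rho)^{1/3}$. For higher moments, we choose a different temperature at each level of the tail. Appendix A has the proofs.

### 4.3 Proof outline for Theorem 2

**Construction.** Fix an integer $2\le K\le H/4$, and set
$$m=\lfloor H/K\rfloor,\qquad n=mK,\qquad \theta=K/H,\qquad g=\min\{10^{-4}u\sqrt K,\ \rho/K\}.$$
The MDP $\mathcal M_K$ has layers $h=1,\dots,n$, grouped into $m$ blocks of length $K$. Let $k(h)\in\{1,\dots,K\}$ be the position of layer $h$ in its block.

Each layer has a state $\mathsf{on}_h$. If $k(h)\ge2$, it also has a separate state $\mathsf{off}_h$. If $k(h)=1$, we put $\mathsf{off}_h=\mathsf{on}_h$, so every block starts in the on state. There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$, and we put $\mathsf{off}_{n+1}=\top$.

Let $Z\sim N(0,\rho^2)$ be a single random cost. The actions are as follows.

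| State | Action | Reward | Next state |
|---|---|---|---|
| $\mathsf{on}_h$, $k(h)<K$ | continue | $(K-k(h))g-Z$ | $\mathsf{on}_{h+1}$ |
| $\mathsf{on}_h$ | stop | $0$ | $\bot$ with probability $\theta$, otherwise $\mathsf{off}_{h+1}$ |
| $\mathsf{off}_h$, $k(h)\ge2$ | wait | $0$ | $\mathsf{off}_{h+1}$ |

Whenever $g\le Z<Kg$, each block has a threshold state with action gap at most $g$. The optimal policy incurs all of the block's transition noise at that state, where the resulting estimation noise has size $u\sqrt K$. Each of the $m$ blocks therefore contributes over-estimation of this order.

**Lemma 3.** *The MDP $\mathcal M_K$ is $\rho$-smoothed, and every schedule has*
$$\mathcal E_p\ge c\,\frac{Hu}{\sqrt K}\min\Big\{1,\frac{uK^{3/2}}\rho\Big\}^{1/p}.$$

The remaining term comes from a standard two-point argument.

**Lemma 4.** *There are two single-action MDPs, each with two states and independent $N(0,\rho^2)$ perturbations, such that every estimator using $T$ samples per state has mean absolute error at least $c\sqrt\nu$ at some state of one of them.*

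Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* Take the disjoint union of $\mathcal M_K$ and the two MDPs of Lemma 4. This gives $\mathcal E_p\ge c\sqrt\nu$. It remains to obtain the second term of $\Phi_p$. Let $K_*=(\rho/u)^{2/3}$.

If $p\ge3$ or $K_*\le2$, apply Lemma 3 with $K=2$. Otherwise, if $\lceil K_*\rceil\le H/4$, apply it with $K=\lceil K_*\rceil$. In the remaining case take $K=2$. There $K_*\ge H/8$, so the second term equals $Hu/\sqrt{K_*}\le\sqrt{8\nu}$ and is already covered. ∎

## 5 Extension: independent perturbations

Theorem 1 applies to independent perturbations, but the perturbation in $\mathcal M_K$ has rank one. Independence does not remove the suboptimality.

**Theorem 3.** *Let the entries of $\xi$ be independent $N(0,\rho^2)$ variables.*

*(a) There is an MDP with seven states and at most two actions per state on which every schedule has*
$$\mathcal E_p\ge c\Big(\frac{H^{3/2}}{\sqrt T}+\frac{H^2}{\sqrt T}\min\Big\{1,\frac H{\rho\sqrt T}\Big\}^{1/p}\Big).$$

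*(b) There is an MDP with $O(1+\rho\sqrt T/H)$ states on which every schedule has $\mathbb E\|V_T-V^\star\|_\infty\ge cH^2/\sqrt T$.*

Part (a) matches Theorem 1 for all $p\ge3$. For $p=2$, it requires
$$T\gtrsim\min\Big\{\frac{H^4}{\varepsilon^2},\ \frac{H^{10/3}}{\rho^{2/3}\varepsilon^{4/3}}\Big\}.$$
Part (b) shows that smoothing cannot improve the sup-norm rate uniformly over MDPs of polynomial size, because some state will be unlucky. The proof is in Appendix C.

## 6 Concluding remarks

Over Gaussian perturbations that randomize every comparison between actions, the mean-square horizon exponent of Q-learning is $7/2$, halfway between the minimax exponent and the worst-case one. Exact ties are therefore not needed for suboptimality. The near-ties at a stopping threshold suffice.

Two questions remain open. One is the exact rate for independent perturbations when $p<3$. The other is the extension to a single Markovian trajectory, where the independence used in Lemma 1 fails.

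## A Upper bound (Theorem 1)

### A.1 Proof of Lemma 1

Write $U=U_\tau$, $W=W_\tau$, $M=HR$, $\eta=\Lambda H/T$ and $\kappa=4\eta/\tau$. All entries of $Q_t,V_t,Q^\star,V^\star,U,W$ lie in $[-M,M]$. For a random variable $X$, write $\langle X\rangle=\tau\log\mathbb E e^{X/\tau}$.

It suffices to bound both quantities in the lemma by $12\kappa M^2+2M/T$, which is at most $50\Lambda R^2\nu/\tau$. If $\kappa M>1/4$, this bound exceeds $3M$ and is trivial. So assume $\kappa M\le1/4$.

**Step 1: a concave change of variable.** Define
$$\psi(y)=y+\kappa\big(12M^2-(M-y)^2\big).$$
On $[-M,M]$ we have $1\le\psi'\le2$ and $y\le\psi(y)\le y+12\kappa M^2$. The quadratic term plays the role of the total-variance bounds of Azar et al. (2013) and Li et al. (2024). Peng (2026) uses a similar quadratic certificate.

We claim that, for every pair $x$ and every $0\le\lambda\le\kappa/4$,
$$\log\mathbb E_{s'\sim P(\cdot\mid x)}\,e^{\lambda(r(x)+\gamma\psi(U(s')))}\le\lambda\psi(W(x)).\tag{3}$$

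Let $y$ and $\sigma^2$ be the mean and variance of $U(s')$. Then $\psi(U(s'))$ has mean $\psi(y)-\kappa\sigma^2$, variance at most $4\sigma^2$, and range at most $4M$. Since $4\lambda M\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log\mathbb E e^{\lambda\gamma\psi(U(s'))}\le\lambda\gamma\big(\psi(y)-\kappa\sigma^2\big)+4\lambda^2\gamma^2\sigma^2\le\lambda\gamma\psi(y).$$
Next, $w=W(x)=r(x)+\gamma y$ satisfies $|w-y|\le2R$. Hence
$$\psi(w)-r(x)-\gamma\psi(y)=\kappa\big[12MR-(M-w)^2+\gamma(M-y)^2\big]\ge\kappa\big[12MR-4M|w-y|-4MR\big]\ge0.$$
This proves (3).

**Step 2: induction.** Let $t_0=\lfloor T/2\rfloor$ and $b_t=2M\prod_{j=t_0+1}^t(1-\eta_j/H)$. We show that, for $t_0\le t\le T$,
$$\langle Q_t(x)\rangle\le\psi(W(x))+b_t,\qquad\langle V_t(s)\rangle\le\psi(U(s))+b_t.\tag{4}$$

The first inequality implies the second. Indeed, $W(s,a)\le U(s)$ and $\psi'\ge1$ give $\psi(W(s,a))\le\psi(U(s))+W(s,a)-U(s)$. Therefore
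$$\mathbb Ee^{V_t(s)/\tau}\le\sum_a\mathbb Ee^{Q_t(s,a)/\tau}\le e^{(\psi(U(s))+b_t)/\tau}\sum_ae^{(W(s,a)-U(s))/\tau},$$
and the last sum equals one by (2).

The first inequality holds at $t_0$ by boundedness. Suppose (4) holds at $t-1$. The sample $s'=s_t(x)$ is independent of $Q_{t-1}$. Condition on it and apply Hölder's inequality with weights $1-\eta_t$ and $\eta_t\gamma$, whose sum is at most one. This gives
$$\langle Q_t(x)\rangle\le(1-\eta_t)\psi(W(x))+b_t+\tau\log\mathbb E_{s'}e^{\eta_t(r(x)+\gamma\psi(U(s')))/\tau}.$$
Now (3), with $\lambda=\eta_t/\tau$, completes the induction. Since $b_T\le2M/T$ by (1), the first bound of the lemma follows.

**Step 3: the lower tail.** Repeat the argument with $(Q_t,V_t,r,W,U)$ replaced by $(-Q_t,-V_t,-r,-Q^\star,-V^\star)$. Step 1 used only boundedness and $W=r+\gamma PU$, and both still hold. The first inequality in (4) now implies the second because $-V_t(s)\le-Q_t(s,\pi^\star(s))$ for a deterministic optimal policy $\pi^\star$. The rest is unchanged. ∎

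### A.2 Proof of Lemma 2

Fix a starting state $s_0$. Let $\pi(a\mid s)=e^{(W_\tau(s,a)-U_\tau(s))/\tau}$. Let $d(s)$ and $d(s,a)$ be the expected discounted numbers of visits under $\pi$ from $s_0$. Each has total mass $H$.

**Step 1: derivatives in the reward.** The function $F(r)=U_\tau(s_0)$ is smooth by the implicit function theorem. Differentiating (2) once and twice in a direction $w$ gives
$$\dot W=w+\gamma P\dot U,\qquad\dot U(s)=\sum_a\pi(a\mid s)\dot W(s,a),$$
$$\ddot W=\gamma P\ddot U,\qquad\ddot U(s)=\sum_a\pi(a\mid s)\ddot W(s,a)+\frac1\tau\operatorname{Var}_{a\sim\pi(\cdot\mid s)}\dot W(s,a).$$
Thus $\dot W=Q_w^\pi$, the gradient $\nabla F$ has entries $d(s,a)$, and
$$w^\top\nabla^2F\,w=\frac1{2\tau}\sum_sd(s)\sum_{a\ne b}\pi(a\mid s)\pi(b\mid s)\big(Q_w^\pi(s,a)-Q_w^\pi(s,b)\big)^2.\tag{5}$$
Both derivatives are bounded uniformly in $r$.

**Step 2: Gaussian integration by parts.** Let $\xi'$ be an independent copy of $\xi$. Then
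$$\mathbb E\big[\xi'^\top\nabla^2F(r)\,\xi'\big]=\mathbb E\big[\xi^\top\nabla F(r)\big]\le H\,\mathbb E\max_x\xi(x)\le H\rho\sqrt{2\log D}.$$
Put $\alpha(s)=1-\max_a\pi(a\mid s)$, which is at most $\sum_{a\ne b}\pi(a\mid s)\pi(b\mid s)$. The policy $\pi$ is independent of $\xi'$, so condition 2 of Definition 1 applies to each term of (5) with $w=\xi'$. We obtain
$$\mathbb E\sum_sd(s)\alpha(s)\le\frac{2H\tau\sqrt{2\log D}}\rho.\tag{6}$$

**Step 3: bounding the entropy.** Separating the most likely action and using $1+\log z\le z$ gives
$$\operatorname{Ent}(\pi(\cdot\mid s))\le\alpha(s)\log\frac{eD}{\alpha(s)}\le\alpha(s)\log\frac D\tau+\tau.$$
Equation (2) implies $U_\tau(s_0)=V^\pi(s_0)+\tau\sum_sd(s)\operatorname{Ent}(\pi(\cdot\mid s))$. Since $V^\pi\le V^\star$, (6) yields
$$\mathbb EG_\tau(s_0)\le H\tau^2\Big(\frac{2\sqrt{2\log D}\,\log(D/\tau)}\rho+1\Big).$$
The lemma follows because $\rho\le1$. ∎

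### A.3 Proof of Theorem 1

Since $\mathcal E_p\le\mathcal E_q$, it suffices to bound the $q$-th moment. Fix $s$, put $L=\log(DT)$, and define
$$X=|V_T(s)-V^\star(s)|,\qquad\Gamma=\inf_{0<\tau\le1}\Big\{G_\tau(s)+\frac\nu\tau+\tau\Big\}.$$
Lemma 1 and Markov's inequality give, for all $z\ge0$,
$$\mathbb P\big(X>G_\tau(s)+50\Lambda R^2\nu/\tau+\tau z\ \big|\ r\big)\le2e^{-z}.$$
This holds for each $\tau$, so
$$\mathbb E[X^q\mid r]\le(C_p\Lambda R^2\Gamma)^q.\tag{7}$$

Taking $\tau=u$ shows that $\Gamma\le x_1:=3LHu$ for every $r$.

Let $x_0=4\max\{\nu,\sqrt\nu\}$. For $x_0\le x\le x_1$, choose $\tau=4\nu/x$. Then $u/L\le\tau\le\min\{1,x/4\}$, and $\Gamma>x$ forces $G_\tau(s)>x/2$. By Lemma 2,
$$\mathbb P(\Gamma>x)\le\frac{CL^2H\nu^2}{\rho x^3}=CL^2\,\frac u\rho\Big(\frac{Hu}x\Big)^3.$$
Integrate against $qx^{q-1}$, using $q\ge3$ and $\log(x_1/x_0)\le CL$. This gives
$$\mathbb E\Gamma^q\le x_0^q+C_p(LHu)^q\,\frac u\rho.$$
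We also have $\Gamma\le x_1$ and $\nu=Hu^2\le Hu\min\{1,u/\rho\}^{1/q}$. Therefore $(\mathbb E\Gamma^q)^{1/q}\le C_pL\Phi_p$.

It remains to handle $R$. Since $\mathbb P(\|\xi\|_\infty>z)\le2De^{-z^2/2}$, we have $\mathbb E[R^{2q};R>C_pL]\le T^{-q}$ for large enough $C_p$. Hence
$$\mathbb E[R^{2q}\Gamma^q]\le(C_pL)^{2q}\,\mathbb E\Gamma^q+(x_1/T)^q.$$
As $x_1/T\le3L\sqrt\nu$, substituting into (7) proves the theorem. ∎

## B Lower bound (Theorem 2)

We borrow two devices from Li et al. (2024). The first is the run $\widehat Q_t$ that uses the same samples as $Q_t$ but starts at $Q^\star$. Each update contracts the sup norm by $1-\eta_t/H$, so
$$\|Q_T-\widehat Q_T\|_\infty\le\beta_T\|Q^\star\|_\infty.\tag{8}$$
The second is the absorbing state $\top$. Its error is exactly $|r(\top)|H\beta_T$, which forces any accurate schedule to make $\beta_T$ small.

### B.1 Proof of Lemma 3

We have $H/2\le n\le H$, $\gamma^n\ge1/4$ and $(1-\theta)^m\ge1/4$. The policy that always stops therefore shows that
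$$V^\star(\mathsf{off}_h)\ge H/16\qquad\text{for all }h\le n+1.\tag{9}$$

**Step 1: the instance is smoothed and has a threshold.** Fix a policy $\pi$. Let $\delta_h$ be the Q-value of continuing minus that of stopping at $\mathsf{on}_h$. Continuing and then stopping leads to the same state distribution as stopping and then waiting. Hence
$$\delta_h=r(\mathsf{on}_h,\text{continue})+\gamma\,\pi(\text{continue}\mid\mathsf{on}_{h+1})\,\delta_{h+1},\tag{10}$$
where the last term is absent if $k(h)=K-1$.

By (10), the coefficient of $-Z$ in $\delta_h$ is at least one. The base rewards lie in $[0,1]$ because $Kg\le\rho\le1$. So $\mathcal M_K$ is $\rho$-smoothed.

For $1\le k<K$, let $I_k=[(K-k)g,\,(K-k+1)g)$. These intervals lie in $[0,\rho]$, so
$$\mathbb P(Z\in I_k)\ge\frac g{5\rho}.\tag{11}$$
In Steps 2 to 4, fix $Z\in I_k$. Then $\|r\|_\infty\le1$. By (10), it is optimal to continue at positions below $k$ and to stop at positions $k$ and above. The action gap at position $k$ is at most $g$.

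**Step 2: the bias created at a threshold.** Let $e(s)$ denote the sequence $e_t(s)=\mathbb E\widehat V_t(s)-V^\star(s)$. For a sequence $f$, define
$$(\mathcal Ff)_t=\gamma\sum_{i=1}^t\eta_i^{(t)}f_{i-1}.$$
Suppose a pair $x$ leads to $s'$ with probability $\sigma$ and to $\bot$ otherwise. Unrolling the update gives
$$\mathbb E\widehat Q_t(x)-Q^\star(x)=\sigma\,(\mathcal Fe(s'))_t.\tag{12}$$
Applying (12) to an optimal action at $s$ gives $e(s)\ge\sigma\mathcal Fe(s')$, with equality if $s$ has only one action. Since $e(\top)=0$, backward induction gives $e\ge0$.

Now let $k(h)=k$. Stopping is optimal at both $\mathsf{on}_h$ and $\mathsf{on}_{h+1}$, so two applications of (12) give
$$\mathbb E\widehat Q_t(\mathsf{on}_h,\text{stop})-V^\star(\mathsf{on}_h)=(1-\theta)\big(\mathcal F^2e(\mathsf{off}_{h+2})\big)_t,$$
$$\mathbb E\widehat Q_t(\mathsf{on}_h,\text{continue})-V^\star(\mathsf{on}_h)\ge(1-\theta)\big(\mathcal F^2e(\mathsf{off}_{h+2})\big)_t-g.$$

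Let $B_i$ indicate that the $i$-th sample of $(\mathsf{on}_h,\text{stop})$ is $\bot$. These indicators are independent of all estimates in later layers, and of the estimate for continuing. Conditioning on them shifts the mean of $\widehat Q_t(\mathsf{on}_h,\text{stop})$ by
$$Y_t=\sum_{i=1}^ta_i(\theta-B_i),\qquad a_i=\gamma\eta_i^{(t)}\,\mathbb E\widehat V_{i-1}(\mathsf{off}_{h+1})\ge\frac H{32}\eta_i^{(t)}.$$
The last inequality uses (9) and $e\ge0$. Conditional Jensen's inequality gives
$$\mathbb E\widehat V_t(\mathsf{on}_h)\ge\mathbb E\widehat Q_t(\mathsf{on}_h,\text{stop})+\mathbb E\max\{Y_t,-g\}.$$
Since $Y_t$ is centered, it follows that
$$e_t(\mathsf{on}_h)\ge(1-\theta)\big(\mathcal Fe(\mathsf{off}_{h+1})\big)_t+\big(\tfrac12\mathbb E|Y_t|-g\big)_+.\tag{13}$$

**Step 3: the size of the noise.** Put
$$N=\lceil8T/H\rceil\le9T/H,\qquad\omega_t=\sum_{\max\{t-N,0\}<i\le t}\eta_i^{(t)}.$$
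By Jensen's inequality, deleting the terms of $Y_t$ outside this window cannot increase $\mathbb E|Y_t|$. Pad with zero weights if $t<N$, and average the weights over their $N$ cyclic shifts. Convexity and exchangeability give
$$\mathbb E|Y_t|\ge\frac{H\omega_t}{32N}\,\mathbb E\big|\mathrm{Bin}(N,\theta)-N\theta\big|.$$

The binomial variance $v=N\theta(1-\theta)$ is at least one, and the fourth central moment is at most $v+3v^2\le4v^2$. By Hölder's inequality, the mean absolute deviation is at least $\sqrt v/2\ge\sqrt{N\theta}/3$. Consequently,
$$\tfrac12\mathbb E|Y_t|\ge\frac{u\sqrt K}{576}\,\omega_t.\tag{14}$$

**Step 4: summing over the blocks.** Mark each time $i\in\{1,\dots,T\}$ independently with probability $\eta_i$. List the marks as $i_1>i_2>\cdots$, and put $i_0=T+1$. Call $h$ *short* if $i_h$ exists and $i_{h-1}-i_h\le N$.

Given $i_{h-1}=t+1$, the next mark is $i$ with probability $\eta_i^{(t)}$. Thus
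$$(\mathcal F^{h-1}f)_T=\gamma^{h-1}\,\mathbb E\big[f_{i_{h-1}-1};\ i_{h-1}\text{ exists}\big].$$
For $f=\omega$, the expectation equals $\mathbb P(h\text{ is short})$.

Follow the optimal path from $\mathsf{on}_1$ to $\top$. Use (13) and (14) at its $m$ thresholds, and $e(s)\ge\mathcal Fe(s')$ elsewhere. All added terms are nonnegative and $\gamma^n(1-\theta)^m\ge1/16$, so
$$e_T(\mathsf{on}_1)\ge y_k:=\frac1{16}\sum_{h:\,k(h)=k}\Big(\frac{u\sqrt K}{576}\,\mathbb P(h\text{ is short})-g\Big).\tag{15}$$

**Step 5: averaging over the threshold.** Put $y=10^{-6}Hu/\sqrt K$. If $H\beta_T\ge y/2$, the error at $\top$ proves the lemma. So assume $H\beta_T<y/2$, which implies $\beta_T\le1/8$.

The number $J$ of marks satisfies $\mathbb E\gamma^J=\beta_T$. Hence $\mathbb P(J<n)\le\beta_T/\gamma^n\le1/2$.

When $J\ge n$, the first $n$ spacings sum to at most $T$, so at most $T/N\le n/4$ of them exceed $N$. At most $n/2$ layers have $k(h)=K$. Therefore
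$$\sum_{h:\,k(h)<K}\mathbb P(h\text{ is short})\ge\frac n8.$$
Since $g\le10^{-4}u\sqrt K$, (15) gives
$$\frac1{K-1}\sum_{k<K}y_k\ge\frac n{16K}\Big(\frac{u\sqrt K}{4608}-g\Big)\ge y.$$
Finally, (8), (11) and Jensen's inequality yield
$$\mathbb E|V_T(\mathsf{on}_1)-V^\star(\mathsf{on}_1)|^p\ge\frac g{5\rho}\sum_{k<K}\Big(y_k-\frac y2\Big)_+^p\ge\frac{Kg}{10\rho}\Big(\frac y2\Big)^p.$$
Substituting the definitions of $g$ and $y$ completes the proof. ∎

### B.2 Proof of Lemma 4

State $1$ has base reward $1$. It moves to an absorbing state $\bot$, of base reward $0$, with probability $\theta$, and otherwise stays. Then
$$V^\star(1)=Hr(\bot)+\frac{r(1)-r(\bot)}{1-\gamma+\gamma\theta}.$$
Take $\theta_0=1/H$ and $\theta_1=(1+\alpha)/H$, where $\alpha=\frac12\sqrt{H/T}$. The Kullback–Leibler divergence between the two sample laws is at most
$$\frac{T(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac12,$$
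so their total variation distance is at most $1/2$.

With probability $1/2$, the perturbation satisfies $r(1)-r(\bot)\ge1$. The two values then differ by at least $H\alpha/10$. For each such $r$, the two mean absolute errors of any estimator sum to at least $H\alpha/20$. Average over $r$ and note that $H\alpha=\sqrt\nu/2$. ∎

## C Independent perturbations (Theorem 3)

We use the tied-action construction of Li et al. (2024). State $1$ has two actions of base reward $1$. Each stays at $1$ with probability $\gamma$ and otherwise moves to $\bot$. The states $\bot$ and $\top$ are absorbing, with base rewards $0$ and $1$.

**Step 1: the unperturbed bias under any schedule.** We first show that, without perturbation, $\beta_T\le1/2$ implies
$$\mathbb E\widehat V_T(1)-V^\star(1)\ge c_0Hu\tag{16}$$
for a universal $c_0\in(0,1]$.

Here $V^\star(1)=1/(1-\gamma^2)\ge H/2$ and $0\le\widehat V_t(1)\le H$. Define
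$$\Delta_t=\widehat Q_t(1,1)-\widehat Q_t(1,2),\qquad f_t=\mathbb E|\Delta_t|,\qquad\mu_t=\mathbb E\widehat Q_t(1,1)-V^\star(1).$$
By symmetry, $\mathbb E\widehat V_t(1)-V^\star(1)=\mu_t+f_t/2$. The update gives $\mu_0=0$ and
$$\mu_t=\big(1-\eta_t(1-\gamma^2)\big)\mu_{t-1}+\tfrac12\eta_t\gamma^2f_{t-1}.$$
Put $\lambda_t=\prod_{j=t+1}^T(1-\eta_j(1-\gamma^2))$. Since $\gamma^2\ge4/5$,
$$\mathbb E\widehat V_T(1)-V^\star(1)\ge\frac15\Big(f_T+2\sum_{t=1}^T\eta_t\lambda_tf_{t-1}\Big).\tag{17}$$
Also $\mu_t\ge0$, so $\mathbb E\widehat V_t(1)\ge H/2$ and $\mathbb P(\widehat V_t(1)\ge H/4)\ge1/3$.

Let $\phi(x)=x^2/(4u)$ for $|x|\le2u$, and $\phi(x)=|x|-u$ otherwise. This function is convex and $1$-Lipschitz, with $0\le\phi(x)\le|x|$. For $|x|\le u$ and $z\ge0$,
$$\frac{\phi(x+z)+\phi(x-z)}2-\phi(x)\ge\frac z4\min\Big\{\frac zu,1\Big\}.\tag{18}$$
Equality holds for $z\le u$, and the other case follows from convexity in $z$.

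We have $\Delta_t=(1-\eta_t)\Delta_{t-1}+\zeta_tz_t$, where $z_t=\eta_t\gamma\widehat V_{t-1}(1)$. The variable $\zeta_t\in\{0,\pm1\}$ is independent of the past and takes each nonzero value with probability $\gamma/H$.

Call $t$ *active* if $\eta_t\ge H/(8T)$. The event $\{|\Delta_{t-1}|\le u,\ \widehat V_{t-1}(1)\ge H/4\}$ has probability at least $1/3-f_{t-1}/u$. On this event, an active time has $z_t\ge\eta_tH/8\ge u^2/64$. By (18), the noise at an active time raises the expectation of $\phi$ by at least $2^{-11}\eta_t(u/3-f_{t-1})$. By convexity it never lowers that expectation. The shrinkage of $\Delta_{t-1}$ costs at most $\eta_tf_{t-1}$. Therefore
$$\mathbb E\phi(\Delta_t)-\mathbb E\phi(\Delta_{t-1})\ge-2\eta_tf_{t-1}+c\,u\,\eta_t\mathbf 1\{t\text{ active}\}.$$

Multiply by $\lambda_t$ and sum. Since $\lambda_t$ is nondecreasing and $\phi\ge0$, the left side sums to at most $\mathbb E\phi(\Delta_T)\le f_T$. Moreover,
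$$\sum_t\eta_t\lambda_t=\frac{1-\lambda_0}{1-\gamma^2}\ge\frac{(1-\beta_T)H}2\ge\frac H4,$$
and inactive times contribute at most $H/8$ to this sum. Hence $f_T+2\sum_t\eta_t\lambda_tf_{t-1}\ge cHu/8$. With (17), this proves (16).

**Step 2: adding the perturbation.** Put $g=\min\{\rho,c_0u/8\}$. Let $\mathcal G$ be the event that
$$\xi(1,1),\ \xi(\top),\ -\xi(\bot)\in[0,\rho]\qquad\text{and}\qquad|\xi(1,1)-\xi(1,2)|\le g.$$
By independence, $\mathbb P(\mathcal G)\ge cg/\rho$. Fix $\xi\in\mathcal G$.

If $\beta_T\ge c_0u/8$, the error at $\top$ is at least $c_0Hu/8$.

Otherwise, replace $r(1,2)$ by $r(1,1)$. This changes each of $V_T(1)$ and $V^\star(1)$ by at most $Hg$. Then start the run at the optimal Q-function of the modified MDP, which by (8) changes $V_T(1)$ by at most $2H\beta_T$. Subtracting $Hr(\bot)$ and dividing by $r(1,1)-r(\bot)\ge1$ turns this run into the one in Step 1. Thus
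$$\mathbb E[V_T(1)-V^\star(1)\mid\xi]\ge c_0Hu-2Hg-2H\beta_T\ge c_0Hu/2.$$

In both cases, a state determined by the schedule has conditional mean absolute error at least $c_0Hu/8$ throughout $\mathcal G$. Hence $\mathcal E_p\ge cHu\min\{1,u/\rho\}^{1/p}$. Taking the disjoint union with the two MDPs of Lemma 4 proves part (a).

For part (b), take $\lceil\rho/g\rceil$ disjoint copies of the three-state MDP. With probability at least $c$, the event $\mathcal G$ occurs in some copy. The conditional expected sup-norm error is then at least $c_0Hu/8$. ∎
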